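\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[a4paper,total={165mm,247mm},left=25mm,top=20mm]{geometry}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\nei}{\text{ne}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{The graphs of discrete Markov random fields\\ with a uniform information gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
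Leonardi and Carvalho estimate the graph of a discrete Markov random field, possibly infinite and not necessarily positive, assuming that a Kullback--Leibler gap is bounded below uniformly over the vertices. We determine the graphs on which this assumption can hold. They are exactly those whose vertices can be represented by unit vectors, with inner product zero on non-edges and bounded below by a positive constant on edges. On each such graph some binary Ising model has a uniform gap, so zero probabilities, larger finite alphabets and interactions of higher order produce no further graphs. At a single vertex, the largest possible gap is the reciprocal of the Lov\'asz number of the neighborhood, up to a squared logarithm. On the graph of a Markov chain of order $k$, the largest uniform gap has exact order $1/\log k$.
\end{abstract}

\section{Introduction}

The graph of a Markov random field records which pairs of variables remain dependent once all the other variables are known \cite{lauritzen}. Any quantitative guarantee for recovering it from a sample requires that the edges be not too weak. This is expressed by a lower bound on the couplings for Ising models \cite{sw,bresler}, on the partial correlations for Gaussian models \cite{mvl}, and on differences of conditional probabilities or entropies for general discrete models \cite{bms,netrapalli}.

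Leonardi and Carvalho \cite{lc} work in an unusually general setting. Their graph may be countably infinite and need not be regular, and configurations may have probability zero. They measure the strength of the edges at a vertex $v$ by a gap $\alpha(v)$, the least amount of information about $X_v$ that is lost when a true neighbor is left out. Their consistency theorem is stated under the hypothesis $\alpha_*=\inf_v\alpha(v)>0$, together with a lower bound $p_*$ on the non-zero conditional probabilities. The hypothesis $\alpha_*>0$ is introduced as a simplifying assumption on the distribution, but it also restricts the graph. \emph{On which graphs can it hold at all?}

Without the uniformity there is no restriction, since every finite graph is the dependence graph of some distribution \cite{gp}. The quantitative literature either derives lower bounds on conditional information from bounds on the degrees and the interactions \cite{bresler,hkm}, or exhibits particular families of models that are hard to learn \cite{sw}. The only upper bound known to us that holds for all discrete fields on a given graph is an elementary consequence of the chain rule, recalled in Example~\ref{ex:star}. For Gaussian fields the question belongs to linear algebra, because the normalized precision matrix is the Gram matrix of an orthonormal representation of the graph in the sense of Lov\'asz \cite{lovasz}. That argument does not carry over to discrete fields. The residuals $X_v-\E[X_v\mid X_{V\setminus\{v\}}]$ of two neighbors can be uncorrelated, and without positivity they can all vanish.

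In this work we answer the question. We associate vectors with an arbitrary discrete distribution, built from the square root of its probability function, whose inner products dominate the conditional mutual informations and vanish together with them. Conversely, we turn any orthonormal representation into an Ising model whose spins are not frozen, however large the degrees are. Together these constructions characterize the graphs that admit $\alpha_*>0$. We also show that the best gap at one vertex is governed by the Lov\'asz number of its neighborhood, and that a positive field with conditional probabilities bounded below can fall far short of it.

Section~\ref{sec:def} fixes the model and gives two first examples. Section~\ref{sec:main} states the main results, and Section~\ref{sec:chains} applies them to chains with long memory. The proofs are collected in the Appendix.

\section{Discrete Markov random fields and their gaps}\label{sec:def}

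We use the setting of \cite{lc}. Let $A$ be an alphabet with $q\geq2$ symbols, let $V$ be finite or countable, and let $\{X_v\colon v\in V\}$ be $A$-valued random variables. We write $p(a_W)$ and $p(a_v|a_W)$ for their finite-dimensional marginal and conditional probabilities. Logarithms are natural.

A finite set $W\not\ni v$ is a \emph{Markov neighborhood} of $v$ if $p(a_v|a_\Delta)=p(a_v|a_W)$ whenever $\Delta\supset W$ is finite, $v\notin\Delta$ and $p(a_\Delta)>0$. By a \emph{field} we always mean one in which every vertex has a Markov neighborhood, and the intersection of two Markov neighborhoods of a vertex is again one. Then $v$ has a smallest Markov neighborhood $\nei(v)$, and these sets define an undirected, locally finite graph $G$ \cite[Lemma~2.3]{lc}. To avoid trivialities, $G$ is assumed to have no isolated vertices. The subgraph induced on $W$ is denoted by $G_W$.

A field is \emph{positive} if all the $p(a_W)$ are positive. An \emph{Ising field} is a positive field on $\{0,1\}^V$ in which the log-odds of $X_v$ given its neighbors are $h_v+\sum_wJ_{vw}x_w$, with $J$ symmetric. A binary field is also a field over any larger alphabet.

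The \emph{gap} at $v$ is
\begin{equation}\label{gap}
\alpha(v)=\inf_{W}\;\sum_{a_{W\cup\nei(v)}}p(a_{W\cup\nei(v)})\,D\bigl(p(\cdot_v|a_{\nei(v)})\,;\,p(\cdot_v|a_W)\bigr),
\end{equation}
where $D$ is the Kullback--Leibler divergence and $W$ ranges over the finite subsets of $V\setminus\{v\}$ that do not contain $\nei(v)$. The \emph{uniform gap} is $\alpha_*=\inf_v\alpha(v)$.\footnote{In the notation of \cite{lc}, $\alpha(v)=\inf_n\alpha_n(v)$. The display defining $\alpha_*$ there has $p_n(v)$ where $\alpha_n(v)$ is meant. Another version of that preprint, written with I.~M.~Frondana, minimizes only over subsets of $\nei(v)$, which gives a different constant.} We let $p_{\min}(v)$ be the infimum of the non-zero probabilities $p(a_v|a_W)$, so that $p_*=\inf_vp_{\min}(v)$.

For a finite set $\Lambda$ and distinct $v,w\in\Lambda$, put
\[
I_\Lambda(v,w)=I\bigl(X_v;X_w\mid X_{\Lambda\setminus\{v,w\}}\bigr).
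\]
The gap is the smallest of these conditional mutual informations, in the following sense.

\begin{lemma}\label{lem:gap}
Let $\Lambda\supset\{v\}\cup\nei(v)$ be finite. Then $I_\Lambda(v,w)=0$ for $w\notin\nei(v)$. For $w\in\nei(v)$, the quantity $I_\Lambda(v,w)$ is non-increasing in $\Lambda$, and
\[
\alpha(v)=\min_{w\in\nei(v)}\;\inf_\Lambda I_\Lambda(v,w).
\]
\end{lemma}

A small gap is an obstacle for every estimator. Suppose that $V$ is finite, the field is positive and $w$ attains the minimum in Lemma~\ref{lem:gap}. Replace the conditional law of $(X_v,X_w)$ given the other variables by the product of its marginals. This gives a positive field without the edge $(v,w)$, at divergence $\alpha(v)$ from the original one. By Pinsker's inequality, an estimator of $\nei(v)$ that is correct with probability $3/4$ under both fields needs at least $1/(2\alpha(v))$ independent observations.

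The next two examples show that large degrees do not force a small gap, whereas large induced stars do.

\begin{example}\label{ex:parity}
Let $X$ be uniform on the binary words of length $m\geq2$ with an even number of ones. Each variable is determined by all the others and is independent of any proper subset of them. The graph is complete and $\alpha_*=\log2$ for every $m$.
\end{example}

\begin{example}\label{ex:star}
Let $w_1,\dots,w_d$ be pairwise non-adjacent neighbors of $v$. Take $\Lambda$ containing the neighborhoods of $v,w_1,\dots,w_d$, and put $R=\Lambda\setminus\{v,w_1,\dots,w_d\}$. Since $\nei(w_i)\subset R\cup\{v\}$,
\[
I_\Lambda(v,w_i)\leq H(X_{w_i}|X_R,X_{w_1},\dots,X_{w_{i-1}})-H(X_{w_i}|X_{\nei(w_i)})=I(X_v;X_{w_i}|X_R,X_{w_1},\dots,X_{w_{i-1}}).
\]
Summing over $i$ gives $\alpha(v)\leq(\log q)/d$.
\end{example}

\section{Admissible graphs and optimal gaps}\label{sec:main}

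We begin with an inequality for arbitrary discrete random vectors. It needs neither positivity nor any Markov property, and its constants do not depend on the number of variables.

\begin{proposition}\label{prop:vectors}
For every finite set $\Lambda$ and every distribution on $A^\Lambda$ there are vectors $f_v,g_v$, $v\in\Lambda$, in a Euclidean space, with $\|f_v\|\leq q$ and $\|g_v\|\leq\sqrt q$, such that for all $v\neq w$:
\begin{itemize}
\item[(a)] $\ip{f_v}{g_w}\geq I_\Lambda(v,w)/20$;
\item[(b)] if $I_\Lambda(v,w)=0$, then $\ip{f_v}{g_w}=\ip{g_v}{g_w}=0$.
\end{itemize}
\end{proposition}

An \emph{orthonormal representation} of a graph assigns to its vertices unit vectors $u_v$ of a real Hilbert space, in such a way that distinct non-adjacent vertices receive orthogonal vectors \cite{lovasz}.

\begin{definition}
For a countable, locally finite graph $G=(V,E)$, let
\[
\kappa(G)=\sup_{u}\;\inf_{(v,w)\in E}\ip{u_v}{u_w},
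\]
where $u$ ranges over the orthonormal representations of $G$. Let $\alpha_q(G)$ and $\alpha_q(G,v)$ be the suprema of $\alpha_*$ and of $\alpha(v)$, respectively, over all fields with $q$ symbols and graph $G$. Let $\alpha_{\rm Is}(G)$ be the supremum of $\alpha_*$ over the Ising fields with graph $G$.
\end{definition}

For a finite graph, $\kappa(G)$ is the value of a semidefinite program. From now on $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{thm:main}
For every countable, locally finite graph $G$ and every $q\geq2$,
\[
c\,\kappa(G)^2\;\leq\;\alpha_{\rm Is}(G)\;\leq\;\alpha_q(G)\;\leq\;24\,q^{3/2}\,\kappa(G)^{1/4}.
\]
\end{theorem}

The answer to our question follows at once.

\begin{corollary}\label{cor:main}
For a countable, locally finite graph $G$ the following are equivalent:
\begin{itemize}
\item[(a)] $G$ is the graph of a field over some finite alphabet, not necessarily positive, with $\alpha_*>0$;
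\item[(b)] $G$ is the graph of an Ising field with $\alpha_*>0$;
\item[(c)] $\kappa(G)>0$.
\end{itemize}
\end{corollary}

For instance, suppose that the edges are covered by cliques and that each vertex lies in at most $m$ of them. The normalized vertex--clique incidence vectors show that $\kappa(G)\geq1/m$. This includes line graphs and graphs of bounded degree. A complete graph from which a perfect matching has been removed has $\kappa(G)\geq1/2$, by means of the vectors $(e_0\pm e_i)/\sqrt2$ with $e_0,e_1,\dots$ orthonormal.

We next consider a single target vertex. The \emph{Lov\'asz number} of a finite graph $H$ is
\[
\vartheta(H)=\min_{u,h}\;\max_w\;\ip{h}{u_w}^{-2},
\]
where $u$ ranges over the orthonormal representations of $H$ and $h$ over unit vectors. It lies between the independence number and the fractional clique cover number $\bar\chi_f(H)$ \cite{lovasz}. By duality, $\bar\chi_f(H)$ is the largest total weight $\sum_wy_w$ of non-negative vertex weights that give each clique weight at most one.

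\begin{theorem}\label{thm:theta}
Let $v$ be a vertex of a countable, locally finite graph $G$, and let $\vartheta=\vartheta(G_{\nei(v)})$. Then
\[
\frac{c}{\vartheta}\;\leq\;\alpha_q(G,v)\;\leq\;\frac{C\,q\log^2(q\vartheta)}{\vartheta},
\]
and the lower bound is achieved by an Ising field.
\end{theorem}

Consider a uniformly random graph on $m$ vertices. With probability tending to one, the neighborhood of a given vertex has Lov\'asz number of order $\sqrt m$ \cite{juhasz}, so for fixed $q$ its best gap is $m^{-1/2+o(1)}$. Example~\ref{ex:star} gives only $O(1/\log m)$.

If the field is positive and the conditional probabilities at $v$ are bounded below, the fractional clique cover number gives a further restriction.

\begin{proposition}\label{prop:pmin}
For a positive field and a vertex $v$, put $L=\log(1/p_{\min}(v))$. Then
\[
\alpha(v)\leq\frac{5\,q^3L^2e^{3L/2}}{\bar\chi_f(G_{\nei(v)})}.
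\]
\end{proposition}

\begin{example}
Let $m$ be a multiple of $8$. Let the neighbors of $v$ be the words $x\in\{-1,1\}^m$, two of them being non-adjacent exactly when their Hamming distance is $3m/4$. The vectors $\sqrt{2/(3m)}\,x\oplus\sqrt{1/3}$ show that $\vartheta(G_{\nei(v)})\leq3$. Frankl and R\"odl \cite{fr} proved that a set of words avoiding this distance has at most $(2-\epsilon)^m$ elements, for an absolute $\epsilon>0$. Hence $\bar\chi_f(G_{\nei(v)})\geq(2/(2-\epsilon))^m$. So there are Ising fields with $\alpha(v)\geq c$ for all $m$, but along any sequence of positive fields with this property $p_{\min}(v)$ decays exponentially in $m$.
\end{example}

\section{Application to chains with long memory}\label{sec:chains}

Let $G_k$ be the graph on $\Z$ in which $v$ and $w$ are adjacent when $0<|v-w|\leq k$. It is the graph of a generic positive Markov chain of order $k$. Each neighborhood is a union of two cliques, so its Lov\'asz number is at most $2$, and any one vertex can be given a gap of constant order. This cannot be done at all the vertices simultaneously.

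We say that a graph contains a \emph{staircase} of size $k$ if it has distinct vertices $v_1,\dots,v_k,w_1,\dots,w_k$ such that $v_i$ is adjacent to $w_j$ exactly when $j\leq i$.

\begin{theorem}\label{thm:chains}
Let $k\geq2$. If $G$ contains a staircase of size $k$, then $\alpha_q(G)\leq40\pi q^{3/2}/\log k$. Moreover,
\[
\frac{c}{\log k}\;\leq\;\alpha_q(G_k)\;\leq\;\frac{40\pi q^{3/2}}{\log k}.
\]
\end{theorem}

\begin{example}
On $V=\{1,2,\dots\}$, join $v<w$ when $w\leq2v$. This is the graph of a process that remembers the more recent half of its past. Again every neighborhood is a union of at most two cliques. The vertices $v_i=k+i$ and $w_j=2(k+j)$ form a staircase of size $k$ for every $k$. Therefore every field with this graph, over every finite alphabet, has $\alpha_*=0$.
\end{example}

\section*{Discussion}

The assumption of a uniform gap restricts the graph, and Corollary~\ref{cor:main} identifies the restriction exactly. Dropping positivity enlarges the class of distributions considerably, but it does not enlarge the class of graphs on which the assumption can hold.

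Some quantitative points remain open. The exponent $2$ in Theorem~\ref{thm:main} is optimal, because the star with $d$ leaves has $\kappa=d^{-1/2}$ and gap at most $(\log q)/d$. We do not know the best exponent in the upper bound. It is at most $1$, since the staircase argument also gives $\kappa(G_k)\leq2\pi/\log k$. We also do not know whether the logarithm in Theorem~\ref{thm:theta} is needed. Finally, our upper bounds apply in particular under the joint hypothesis $\alpha_*>0$, $p_*>0$ of \cite{lc}, but we have not characterized the graphs admitting both. A first step would be to decide whether Proposition~\ref{prop:pmin} holds without positivity.

\section*{Appendix: proofs of the results}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
For any finite $W\not\ni v$, the set $W\cup\nei(v)$ is a Markov neighborhood of $v$. Hence the sum in \eqref{gap} equals $H(X_v|X_W)-H(X_v|X_{\nei(v)})$, which is non-increasing in $W$. For $W=\Lambda\setminus\{v,w\}$ this difference is $I_\Lambda(v,w)$, and it vanishes if $w\notin\nei(v)$. Every $W$ allowed in \eqref{gap} omits some $w\in\nei(v)$, and is then contained in $\Lambda\setminus\{v,w\}$ for all large $\Lambda$.
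\end{proof}

We need two estimates for the mutual information $I(Q)$ of a probability table $Q$. The first is a form of the standard comparison between the Kullback--Leibler divergence and the Hellinger distance \cite{bm}.

\begin{lemma}\label{lem:upper}
Let $Q$ be a distribution on $A\times A$ with row sums $\pi_a$. For $\pi_a>0$, let $\xi_a$ be the unit vector $(\sqrt{Q(a,b)/\pi_a})_{b\in A}$. Then, summing over the non-zero rows,
\[
I(Q)\leq10\sum_{a,a'}\pi_a\pi_{a'}\log(e/\pi_a)\,(1-\ip{\xi_a}{\xi_{a'}})\leq20\sum_{a,a'}\sqrt{\pi_a\pi_{a'}}\,(1-\ip{\xi_a}{\xi_{a'}}).
\]
\end{lemma}

\begin{proof}
Let $\phi(t)=t\log t-t+1$ and $s=\sqrt t$. If $s\leq2$, then $\log s\leq s-1$ gives $\phi(t)\leq(2s+1)(s-1)^2\leq5(s-1)^2$. If $s\geq2$, then $\phi(t)\leq t\log t\leq4(s-1)^2\log t$. So $\phi(t)\leq5(1+\log^+t)(\sqrt t-1)^2$ in all cases.

Let $\rho_a=Q(a,\cdot)/\pi_a$ and $\rho=\sum_a\pi_a\rho_a$. Since $\rho_a\leq\rho/\pi_a$,
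\[
D(\rho_a;\rho)=\sum_b\rho(b)\,\phi\Bigl(\frac{\rho_a(b)}{\rho(b)}\Bigr)\leq5\log(e/\pi_a)\,\|\sqrt{\rho_a}-\sqrt\rho\|^2\leq5\log(e/\pi_a)\sum_{a'}\pi_{a'}\|\xi_a-\xi_{a'}\|^2,
\]
where the last step uses the convexity of $y\mapsto(\sqrt x-\sqrt y)^2$. As $I(Q)=\sum_a\pi_aD(\rho_a;\rho)$, the first inequality follows. The second follows from $\pi_a\log(e/\pi_a)\leq2\sqrt{\pi_a}$ and $\pi_{a'}\leq\sqrt{\pi_{a'}}$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $Q$ be a positive $2\times2$ probability table in which the ratio of any two entries is at most $e^K$, and let $J=\log\bigl(Q_{00}Q_{11}/(Q_{01}Q_{10})\bigr)$. Then $I(Q)\geq e^{-4K}J^2/32$.
\end{lemma}

\begin{proof}
Each entry of $Q$ differs from the product of its marginals by $\pm\det Q$, so Pinsker's inequality gives $I(Q)\geq8(\det Q)^2$. All entries are at least $e^{-K}/4$, so $|\det Q|\geq(e^{-K}/4)^2(e^{|J|}-1)\geq e^{-2K}|J|/16$.
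\end{proof}

A \emph{$w$-line} is a set of $q$ configurations that agree outside $w$, and a \emph{$(v,w)$-plane} is a set of $q^2$ configurations that agree outside $\{v,w\}$. The restriction of a function to a line is a vector of $\R^A$, and its restriction to a plane is a matrix. Given distinct $v,w\in\Lambda$ and $z\in A^{\Lambda\setminus\{v,w\}}$, define the vectors
\[
r_a=r_a(z)=\Bigl(\P\bigl(X_v=a,\,X_w=b,\,X_{\Lambda\setminus\{v,w\}}=z\bigr)^{1/2}\Bigr)_{b\in A},\qquad a\in A.
\]
Applying Lemma~\ref{lem:upper} to the conditional law of $(X_v,X_w)$ given $z$, and averaging over $z$, we get
\begin{equation}\label{hell}
I_\Lambda(v,w)\leq20\sum_z\sum_{a,a'}\bigl(\|r_a\|\,\|r_{a'}\|-\ip{r_a}{r_{a'}}\bigr).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:vectors}]
Let $\one\in\R^A$ be the all-ones vector. For non-negative $r\in\R^A$ put
\[
\gamma(r)=\|r\|\,\one-\frac{\ip{\one}{r}}{\|r\|}\,r,\qquad\gamma(0)=0.
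\]
This is $\|r\|$ times the component of $\one$ orthogonal to $r$. Thus $\gamma(r)\perp r$, $\|\gamma(r)\|\leq\sqrt q\,\|r\|$, and $\gamma(\lambda r)=\lambda\gamma(r)$ for $\lambda\geq0$.

Let $\psi=\sqrt p$, a unit vector of $\R^{A^\Lambda}$. We define $f_v,g_v\in\R^{A^\Lambda}$ line by line. On a $v$-line where $\psi$ restricts to $r$, the vector $f_v$ restricts to $\ip{\one}{r}\one$ and the vector $g_v$ restricts to $\gamma(r)$. Summing over the lines gives $\|f_v\|\leq q$ and $\|g_v\|\leq\sqrt q$.

Fix a $(v,w)$-plane $z$, with rows indexed by the symbol at $v$. There $\psi$ has rows $r_a$, the vector $g_w$ has rows $\gamma(r_a)$, and every row of $f_v$ equals $\sum_{a'}r_{a'}$. For $r_a\neq0$ put $s_a=\ip{\one}{r_a}/\|r_a\|$, which is at least $1$ because $r_a$ is non-negative. Zero rows play no role, and the plane contributes to $\ip{f_v}{g_w}$ the amount
\begin{equation}\label{identity}
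\sum_{a,a'}\ip{r_{a'}}{\gamma(r_a)}=\sum_{a,a'}\bigl(s_{a'}\|r_a\|\|r_{a'}\|-s_a\ip{r_a}{r_{a'}}\bigr)=\sum_{a,a'}s_a\bigl(\|r_a\|\|r_{a'}\|-\ip{r_a}{r_{a'}}\bigr).
\end{equation}
In the last step we exchanged the names $a$ and $a'$ in the first term. Each bracket on the right is non-negative, so (a) follows from $s_a\geq1$ and \eqref{hell}.

Suppose now that $I_\Lambda(v,w)=0$. On each plane we then have $\psi=\xi\otimes\xi'$ for some non-negative vectors $\xi,\xi'$. The rows are proportional, so \eqref{identity} vanishes. Moreover $g_v=\gamma(\xi)\otimes\xi'$ and $g_w=\xi\otimes\gamma(\xi')$ on the plane, and these are orthogonal. This proves (b).
\end{proof}

The next result gives the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:theta}. The model is a Gaussian weight on the sums $\sum_vx_vu_v$, centered where its total mass is largest. The resulting moment bound is modeled on those for Gaussian measures on lattices \cite{banaszczyk}, where the maximum is at the origin.

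\begin{proposition}\label{prop:ising}
Let $u$ be an orthonormal representation of a countable, locally finite graph $G$, with $\ip{u_v}{u_w}\neq0$ on every edge. There is an Ising field with graph $G$ such that
\[
\alpha(v)\geq c\min_{w\in\nei(v)}\ip{u_v}{u_w}^2\qquad\text{for all }v\in V.
\]
\end{proposition}

\begin{proof}
Let $N[v]$ consist of $v$ and its neighbors in $G$. Suppose first that $V$ is finite. For $x\in\{0,1\}^V$ and $\theta$ in the span of the $u_v$, let
\[
S(x)=\sum_vx_vu_v,\qquad Z(\theta)=\sum_x\exp\bigl(-\tfrac12\|S(x)-\theta\|^2\bigr).
\]
The function $Z$ is positive and vanishes at infinity, so it has a maximizer $\theta$. Let $p(x)$ be proportional to the summand at this $\theta$. The gradient of $Z$ vanishes there and its Hessian is negative semidefinite. This means that $\E S(X)=\theta$ and $\E\ip{u}{S(X)-\theta}^2\leq\|u\|^2$ for all $u$. Put
\[
\theta_v=\ip{u_v}{\theta},\qquad Y_v(x)=\sum_{w\in N[v]}\ip{u_v}{u_w}x_w-\theta_v,\qquad\sigma_v=1-2x_v.
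\]
Then $|\theta_v|\leq|N[v]|$ and $Y_v=\ip{u_v}{S-\theta}$. Writing $x^v$ for $x$ with the symbol at $v$ flipped, we have
\begin{equation}\label{local}
\E\,Y_v(X)^2\leq1,\qquad p(x^v_\Lambda)=p(x_\Lambda)\exp\bigl(-\sigma_vY_v(x)-\tfrac12\bigr)\quad\text{for all finite }\Lambda\supset N[v].
\end{equation}

If $V$ is infinite, apply this construction to finite sets increasing to $V$. Pass to a subsequence along which every $\theta_v$ and every finite-dimensional marginal converges. Each relation in \eqref{local} involves finitely many coordinates, so it holds for the limit.

In both cases \eqref{local} implies positivity, since any configuration on a finite set $W$ can be reached by flips from a configuration of positive probability on $\bigcup_{v\in W}N[v]$. It also shows that the conditional log-odds of $X_v$ are $\theta_v-\frac12-\sum_{w\neq v}\ip{u_v}{u_w}x_w$. So a finite set not containing $v$ is a Markov neighborhood of $v$ exactly when it contains all the neighbors of $v$ in $G$. We have an Ising field with graph $G$.

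Let $(v,w)$ be an edge and let $\Lambda\supset N[v]\cup N[w]$. By Chebyshev's inequality, with probability at least $1/2$ the configuration $x$ satisfies $|Y_v|\leq2$ and $|Y_w|\leq2$. Relative to $x$, the four points of its $(v,w)$-plane have log-probabilities
\[
0,\qquad-\sigma_vY_v-\tfrac12,\qquad-\sigma_wY_w-\tfrac12,\qquad-\sigma_vY_v-\sigma_wY_w-1-\sigma_v\sigma_w\ip{u_v}{u_w},
\]
and these lie in $[-6,4]$. Lemma~\ref{lem:lower} applies with $K=10$ and $|J|=|\ip{u_v}{u_w}|$, giving $I_\Lambda(v,w)\geq e^{-40}\ip{u_v}{u_w}^2/64$. We conclude by Lemma~\ref{lem:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality follows from Proposition~\ref{prop:ising}, and the second is trivial. For the third, take a field with graph $G$ and a finite set $U\subset V$. Apply Proposition~\ref{prop:vectors} to a finite $\Lambda$ that contains $U$ and all its neighbors. For $v\in U$ put
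\[
\tilde u_v=\frac{1}{2q^3}\bigl(f_v\otimes f_v\otimes g_v\otimes g_v+g_v\otimes g_v\otimes f_v\otimes f_v\bigr).
\]
Then $\|\tilde u_v\|\leq1$, and
\[
\ip{\tilde u_v}{\tilde u_w}=\frac{1}{2q^6}\Bigl(\ip{f_v}{f_w}^2\ip{g_v}{g_w}^2+\ip{f_v}{g_w}^2\ip{f_w}{g_v}^2\Bigr).
\]
By Lemma~\ref{lem:gap} and Proposition~\ref{prop:vectors}, this is zero for distinct non-adjacent $v,w\in U$, and at least $\kappa_0=(\alpha_*/20)^4/(2q^6)$ for adjacent ones. Giving each vertex one extra coordinate of its own, we turn the $\tilde u_v$ into unit vectors without changing these inner products.

Now let $U$ increase to $V$. Along a subsequence the Gram matrices converge entrywise. The limit is a positive semidefinite kernel on $V$, hence the Gram kernel of an orthonormal representation of $G$ with inner products at least $\kappa_0$ on the edges. Thus $\kappa(G)\geq\kappa_0$, and the claim follows because $20\cdot2^{1/4}<24$.
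\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:theta}]
We start with the lower bound. Take $(u_w)_{w\in\nei(v)}$ and $h$ attaining $\vartheta$, and set $u_v=h$. Give the remaining vertices orthonormal vectors that are orthogonal to all of these. The result is an orthonormal representation of $G$. Let $\iota_w\in\ell^2(E)$ be the normalized indicator of the set of undirected edges at $w$. The vectors $\sqrt{1-\epsilon}\,u_w\oplus\sqrt\epsilon\,\iota_w$ form another orthonormal representation. For all but countably many $\epsilon\in(0,1)$, its inner products are non-zero on all edges. For small $\epsilon$, their squares are at least $1/(2\vartheta)$ on the edges at $v$. Proposition~\ref{prop:ising} now gives the lower bound.

For the upper bound, take any field with graph $G$. We build from it an orthonormal representation of $G_{\nei(v)}$. Let $\Lambda$ consist of the vertices at distance at most two from $v$, and let $\mathcal K$ be the Euclidean space of real functions on $A^{\Lambda\setminus\{v\}}$. Define $\psi_a\in\mathcal K$ by
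\[
\psi_a(x)=\P(X_v=a,\,X_{\Lambda\setminus\{v\}}=x)^{1/2},
\]
so that $\sum_a\|\psi_a\|^2=1$. Put $k=\lceil\log(q\vartheta)\rceil+1\geq2$. In Steps 1 and 2 we fix two distinct symbols and call them $0$ and $1$.

\medskip
\noindent\emph{Step 1: orthogonal subspaces.}
Let $w\in\nei(v)$. The $w$-lines are indexed by $z\in A^{\Lambda\setminus\{v,w\}}$. Let $y$ denote the restriction of $z$ to $\nei(w)\setminus\{v\}$. By the Markov property at $w$, the restriction of $\psi_i$ to the line $z$ is
\[
r_i(z)=m_i(z)\,\xi_i(y),\qquad i=0,1,
\]
where $m_i(z)=\|r_i(z)\|$ and $\xi_i(y)$ is the square root of the law of $X_w$ given $X_v=i$ and $y$. If this condition has probability zero, we let $\xi_i(y)$ be any fixed non-negative unit vector. For $0<t<1$ define, coordinatewise,
\[
m_t=m_0^{1-t}m_1^t,\qquad\xi_t=\xi_0^{1-t}\xi_1^t.
\]
Let $\mathcal K_w^t\subset\mathcal K$ consist of the functions whose restriction to each line $z$ has the form $m_t(z)\eta(y)$, where $\eta$ depends only on $y$ and $\eta(y)\perp\xi_t(y)$. We claim that
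\begin{equation}\label{orth}
\mathcal K_w^t\perp\mathcal K_{w'}^t\qquad\text{for distinct non-adjacent }w,w'\in\nei(v).
\end{equation}

Use primes for the objects attached to $w'$. On a $(w,w')$-plane both $y$ and $y'$ are constant. The Markov property at $w$ and at $w'$ gives $\psi_i=\lambda_i\,\xi_i\otimes\xi'_i$ there, for some $\lambda_i\geq0$. With $\lambda_t=\lambda_0^{1-t}\lambda_1^t$, the $w$-line of this plane on which $x_{w'}=b$ therefore has $m_t=\lambda_t\xi'_t(b)$. So elements of $\mathcal K_w^t$ and $\mathcal K_{w'}^t$ restrict to $\lambda_t\,\eta\otimes\xi'_t$ and $\lambda_t\,\xi_t\otimes\eta'$, respectively. These are orthogonal, which proves \eqref{orth}.

\medskip
\noindent\emph{Step 2: choice of vectors.}
Fix $w$ and $y$. For a unit vector $\xi$, let $d(\xi,\zeta)$ be its distance to the span of $\zeta$. This is the sine of the angle between them, or $1$ if $\zeta=0$. Put $s=s(y)=d(\xi_0,\xi_1)$. The triangle inequality for angles gives
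\[
d(\xi_0,\xi_t)+d(\xi_1,\xi_t)\geq s\qquad\text{for }0\leq t\leq1.
\]
Let $j=j(y)$ be the least element of $\{1,\dots,k\}$ with $d(\xi_0,\xi_{j/k})\geq s/2$, and write $t=j/k$ and $\tau=(j-1)/k$. Then $d(\xi_1,\xi_\tau)\geq s/2$. Hence there are vectors $\eta_0(y)\perp\xi_t$ and $\eta_1(y)\perp\xi_\tau$ with
\[
\|\eta_i\|=s,\qquad\ip{\eta_i}{\xi_i}\geq s^2/2,\qquad i=0,1.
\]

Consider the direct sum of copies of $\mathcal K$ indexed by $(l,i)\in\{1,\dots,k-1\}\times\{0,1\}$. Let $h$ have component $\psi_i$ in the copy $(l,i)$. Define $\zeta_w$ line by line as follows. On the line $z$, it equals $m_t\eta_0$ in the copy $(j,0)$ if $j<k$, it equals $m_\tau\eta_1$ in the copy $(j-1,1)$ if $j>1$, and it vanishes in all other copies. The component of $\zeta_w$ in the copy $(l,i)$ belongs to $\mathcal K_w^{l/k}$. By \eqref{orth}, $\zeta_w\perp\zeta_{w'}$ for distinct non-adjacent $w,w'$.

The line $z$ contributes at least $s^2B/2$ to $\ip{h}{\zeta_w}$ and exactly $s^2B'$ to $\|\zeta_w\|^2$, where
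\[
B=m_0m_t\one_{\{j<k\}}+m_1m_\tau\one_{\{j>1\}},\qquad B'=m_t^2\one_{\{j<k\}}+m_\tau^2\one_{\{j>1\}}.
\]
We claim that
\begin{equation}\label{BB}
B\geq\min(m_0,m_1)^2\qquad\text{and}\qquad B'\leq3B+e^{-k}(m_0^2+m_1^2).
\end{equation}
The first inequality holds because $k\geq2$, so at least one of the indicators equals one. For the second we may assume $m_0m_1>0$, since otherwise $B'=0$. Then $m_t$ is monotone in $t$, and $m_0m_t=m_{t/2}^2$, $m_1m_\tau=m_{(1+\tau)/2}^2$.

If $1<j<k$, then $t/2\leq\tau<t\leq(1+\tau)/2$, so $B'\leq2B$. If $j=1$, then $B'/B=(m_1/m_0)^{1/k}$. This is at most $e$ unless $m_0<e^{-k}m_1$, and in that case $B'=m_1^2(m_0/m_1)^{2-2/k}\leq e^{-k}m_1^2$. The case $j=k$ is symmetric. This proves \eqref{BB}.

\medskip
\noindent\emph{Step 3: conclusion.}
Take the direct sum of these constructions over all unordered pairs of symbols, keeping the names $h$ and $\zeta_w$. Let $\beta_w$ be the sum of $s^2B$ over all pairs and all $w$-lines. Each symbol lies in $q-1$ pairs, so \eqref{BB} gives
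\begin{equation}\label{three}
\|h\|^2\leq kq,\qquad\ip{h}{\zeta_w}\geq\beta_w/2,\qquad\|\zeta_w\|^2\leq3\beta_w+qe^{-k}.
\end{equation}

We now apply the first inequality of Lemma~\ref{lem:upper} to the law of $(X_v,X_w)$ given $z$. With $\mu=\min(\pi_a,\pi_{a'})$ we have
\[
\pi_a\pi_{a'}\log(e/\pi_a)\leq\mu\log(e/\mu)\leq k\mu+e^{-k},\qquad1-\ip{\xi_a}{\xi_{a'}}\leq1-\ip{\xi_a}{\xi_{a'}}^2=s^2.
\]
Also $p(z)\mu\leq B$ by \eqref{BB}. Averaging over $z$ and using Lemma~\ref{lem:gap}, we obtain
\[
\alpha(v)\leq I_\Lambda(v,w)\leq20k\beta_w+10q^2e^{-k}\qquad\text{for all }w\in\nei(v).
\]

Suppose that $\alpha(v)>640\,qk^2/\vartheta$. Since $e^{-k}\leq1/(q\vartheta)$, the last term above is less than $\alpha(v)/2$. Therefore $\beta_w>16qk/\vartheta\geq qe^{-k}$. By \eqref{three}, $\zeta_w\neq0$ and
\[
\frac{\ip{h}{\zeta_w}^2}{\|h\|^2\|\zeta_w\|^2}\geq\frac{\beta_w^2/4}{kq\cdot4\beta_w}>\frac1\vartheta\qquad\text{for all }w\in\nei(v).
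\]
The normalized $\zeta_w$ form an orthonormal representation of $G_{\nei(v)}$, so this contradicts the definition of $\vartheta$. Hence $\alpha(v)\leq640\,qk^2/\vartheta$, and $k\leq4\log(q\vartheta)$ completes the proof.
\end{proof}

The next proof is a weighted variant of the bound of spectral sensitivity by polynomial degree, due to Aaronson, Ben-David, Kothari, Rao and Tal \cite{abkrt}. We use Bernstein's inequality \cite[Chapter~11]{boas} in the following form: a finite sum $\varphi(t)=\sum_jc_je^{i\lambda_jt}$ with all $\lambda_j\in[-1,1]$ satisfies $|\varphi'(0)|\leq\sup_{t\in\R}|\varphi(t)|$.

\begin{proof}[Proof of Proposition~\ref{prop:pmin}]
Keep $\Lambda$, $\mathcal K$ and $\psi_a$ from the previous proof, now with complex scalars. Fix symbols $a\neq a'$ and let $F=\log(\psi_a^2/\psi_{a'}^2)$. This function depends only on $x_{\nei(v)}$, and $|F|\leq L$. For $w\in\nei(v)$, let $\Pi_w$ be the orthogonal projection of $\mathcal K$ that averages uniformly over $x_w$. These projections commute.

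For distinct non-adjacent $w,w'$, both $\psi_a$ and $\psi_{a'}$ are products on every $(w,w')$-plane, so $(1-\Pi_w)(1-\Pi_{w'})F=0$. Expanding $\prod_w(\Pi_w+(1-\Pi_w))F$, we get $F=\sum_KF_K$, where $K$ ranges over the cliques of $G_{\nei(v)}$, including the empty one, and $F_K$ depends only on $x_K$.

Let the weights $y_w$ attain $\bar\chi_f(G_{\nei(v)})$. Put $T=\sum_wy_w\Pi_w$ and $T_K=\sum_{w\in K}y_w\Pi_w$, and regard functions as multiplication operators. Since $F_K$ commutes with $\Pi_w$ for $w\notin K$,
\[
e^{itT}Fe^{-itT}=\sum_Ke^{itT_K}F_Ke^{-itT_K}.
\]
The left side has norm at most $L$. Each $T_K$ has spectrum in $[0,1]$, so the right side has frequencies in $[-1,1]$. Bernstein's inequality, applied to the matrix coefficients between unit vectors, gives $\|[T,F]\|\leq L$. Hence $\|[[T,F],F]\|\leq2L^2$.

The entries of this double commutator are $T(x,x')(F(x)-F(x'))^2$. For $x\neq x'$, the entry $T(x,x')$ is $y_w/q$ if $x$ and $x'$ differ only at $w\in\nei(v)$, and zero otherwise. Evaluating the quadratic form at $\psi_a$ yields
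\begin{equation}\label{bern}
\sum_wy_w\sum_zR_w(z)\leq2qL^2,\qquad R_w(z)=\sum_{b,b'}r_a(b)\,r_a(b')\,(F_b-F_{b'})^2,
\end{equation}
where $(F_b)_{b\in A}$ is the restriction of $F$ to the $w$-line $z$.

On that line $r_{a'}(b)=r_a(b)e^{-F_b/2}$. By Lagrange's identity and the mean value theorem,
\[
\|r_a\|^2\|r_{a'}\|^2-\ip{r_a}{r_{a'}}^2=\frac12\sum_{b,b'}r_a(b)^2r_a(b')^2\bigl(e^{-F_b/2}-e^{-F_{b'}/2}\bigr)^2\leq\frac{e^L}{8}\,\|r_a\|^2R_w(z).
\]
Dividing by $\|r_a\|\|r_{a'}\|+\ip{r_a}{r_{a'}}\geq e^{-L/2}\|r_a\|^2$ gives $\|r_a\|\|r_{a'}\|-\ip{r_a}{r_{a'}}\leq e^{3L/2}R_w(z)/8$. We insert this in \eqref{hell} and use \eqref{bern} for each of the fewer than $q^2$ pairs $(a,a')$, obtaining
\[
\alpha(v)\sum_wy_w\leq\sum_wy_wI_\Lambda(v,w)\leq5q^3L^2e^{3L/2}.\qedhere
\]
\end{proof}

The upper bound in the last proof combines Proposition~\ref{prop:vectors} with the classical way of estimating triangular truncation \cite{kp}. It uses Hilbert's inequality \cite{mv}: the matrix with zero diagonal and entries $1/(i-j)$ elsewhere has operator norm at most $\pi$.

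\begin{proof}[Proof of Theorem~\ref{thm:chains}]
Take a field whose graph contains a staircase of size $k$. Apply Proposition~\ref{prop:vectors} to a finite set containing the staircase and all its neighbors. Then $\ip{f_{v_i}}{g_{w_j}}$ is at least $\alpha_*/20$ for $j\leq i$, and zero for $j>i$. Hilbert's inequality, applied in each coordinate, gives
\[
\frac{\alpha_*}{20}\sum_{d=1}^{k-1}\frac{k-d}{d}\leq\sum_{i\neq j}\frac{\ip{f_{v_i}}{g_{w_j}}}{i-j}\leq\pi\Bigl(\sum_i\|f_{v_i}\|^2\Bigr)^{1/2}\Bigl(\sum_j\|g_{w_j}\|^2\Bigr)^{1/2}\leq\pi kq^{3/2}.
\]
The sum on the left equals $k\sum_{d=2}^k1/d\geq\frac12k\log k$, which proves the first claim. In $G_k$ the vertices $v_i=i$ and $w_j=k+j$ form a staircase, so only the lower bound remains.

We first cover the edges of $G_k$ by cliques, using a dyadic scheme. Let $\nu(i)$ be the exponent of $2$ in $i\in\Z$, with $\nu(0)=\infty$. Put
\[
s_i=\min(k,2^{\nu(i)+1}),\qquad K_i=\{i,\dots,i+s_i\}\cup\{i+k-s_i,\dots,i+k\}.
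\]
Each $K_i$ is a clique with least element $i$ and largest element $i+k$.

Let $v<w\leq v+k$. The interval $[w-k,v]$ contains $d$ integers, where $1\leq d\leq k$. If $2^j\leq d<2^{j+1}$, it contains a multiple $i$ of $2^j$. Then $s_i\geq d$, while $v-i$ and $i+k-w$ lie in $[0,d-1]$. So $v,w\in K_i$, and every edge is covered.

Next let $j_0=\lfloor\log_2k\rfloor$ and fix $v$. Among the $i$ with $0\leq v-i\leq s_i$, at most two have any given value $\nu(i)=j<j_0$, because such integers are $2^{j+1}$ apart. At most two have $\nu(i)\geq j_0$, because such integers are more than $k/2$ apart. The same count applies to the condition $0\leq i+k-v\leq s_i$. Hence the set $\mathcal I_v=\{i\colon v\in K_i\}$ has at most $M=4(j_0+1)$ elements.

We now define the field. Let $b=M^{-1/2}\leq1/2$. Take independent signs $\varepsilon_i$, $i\in\Z$, with $\P(\varepsilon_i=\pm1)$ proportional to $e^{\pm b}$, and independent uniform signs $X_1,\dots,X_k$. Define the other $X_v$ recursively, in both directions, by the equations $\prod_{v\in K_i}X_v=\varepsilon_i$. For every finite interval $\Lambda\supset\{1,\dots,k\}$,
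\[
p(x_\Lambda)\;\propto\;\exp\Bigl(b\sum_{i\colon K_i\subset\Lambda}\;\prod_{v\in K_i}x_v\Bigr).
\]
So this is a positive field whose graph is contained in $G_k$.

Fix an edge $(v,w)$ of $G_k$ and a large interval $\Lambda$. Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the sums of $b\varepsilon_i$ over $\mathcal I_v\setminus\mathcal I_w$, $\mathcal I_w\setminus\mathcal I_v$ and $\mathcal I_v\cap\mathcal I_w$, respectively. Up to a common constant, the four points of the $(v,w)$-plane through $X_\Lambda$ have log-probabilities
\[
\sigma\Sigma_1+\sigma'\Sigma_2+\sigma\sigma'\Sigma_3,\qquad\sigma,\sigma'\in\{-1,1\}.
\]
Since $0\leq\E\varepsilon_i\leq b$, we have $\E\Sigma_l^2\leq b^2M+b^4M^2=2$ for $l=1,2,3$. The set $\mathcal I_v\cap\mathcal I_w$ is not empty, and conditioning on all but one of its signs gives $\P(\Sigma_3\neq0)\geq1/(1+e^{2b})>1/4$. Thus, with probability at least $1/4-6/49>1/8$, all three sums are at most $7$ in absolute value and $|\Sigma_3|\geq b$. On this event Lemma~\ref{lem:lower} applies with $K=28$ and $|J|=4|\Sigma_3|\geq4b$. It follows that $I_\Lambda(v,w)\geq c/M$. By Lemma~\ref{lem:gap}, the graph of the field is exactly $G_k$ and $\alpha_*\geq c/M$. As $M\leq8\log_2k$, the proof is complete.
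\end{proof}

\end{document}
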